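# Smoothed Size of the Pareto Solution Set for Nonconvex Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of semiclosed polyhedra that make up the Pareto solution set of a randomly perturbed piecewise linear problem with a fixed number $m$ of objectives. The problem may have up to $2^p$ bounded polyhedral pieces with polynomially bounded data, so bounded mixed-binary linear programs are included. Its right-hand sides and objectives receive Gaussian noise of level $\sigma\le 1$, affine in the binary label of the piece. For each fixed $\delta>0$, the expected number is at most $\sigma^{-3(m-1)/2-\delta}$ times a polynomial in $p$ and the size of one piece. The exponent $3(m-1)/2$ cannot be lowered. The whole set can be computed from an expected polynomial number of single-objective problems.

**Keywords** Piecewise linear functions · Multiobjective mixed-integer programming · Pareto solution sets · Semiclosed polyhedra · Smoothed analysis

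## 1 Introduction

Fix $m\ge2$, and order $\mathbb R^m$ componentwise, that is, by the cone $C=\mathbb R^m_+$. Let $Z\subset\{0,1\}^p$ be nonempty. To each $z\in Z$ attach a *piece*, consisting of a polyhedron and an affine map,

$$P_z=\{x\in\mathbb R^d: A_zx\le b_z\},\qquad f_z(x)=T_zx+c_z,$$

where $A_z\in\mathbb R^{n\times d}$ and $T_z\in\mathbb R^{m\times d}$. We study the problem

$$\text{(P)}\qquad \min{}_C\ f_z(x),\qquad\text{s.t.}\quad z\in Z,\ x\in P_z .$$

A feasible pair $(z,x)$ is a *Pareto solution* iff no feasible pair $(z',x')$ satisfies $f_{z'}(x')\le f_z(x)$ and $f_{z'}(x')\ne f_z(x)$. These pairs form the set $S\subset\mathbb R^p\times\mathbb R^d$, and their values form the *Pareto front* $F\subset\mathbb R^m$.

Problem (P) covers two standard classes. A piecewise linear function with $k$ pieces, minimized over a polyhedron, gives (P) with $p=\lceil\log_2k\rceil$ once the pieces are labeled. Its Pareto solution set is the projection of $S$. A multiobjective *mixed-binary linear program* is the case where $A_z,T_z$ are constant and $b_z,c_z$ are affine in $z$.

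A *semiclosed polyhedron* is the solution set of finitely many weak and strict linear inequalities. Extending the theorem of Arrow, Barankin and Blackwell [1], Yang and Yen [2] proved that the Pareto solution set of a piecewise linear problem is a finite union of such sets. See [3] for weak Pareto solutions and [4] for discontinuous functions. Let $N$ be the least integer such that each of $S$ and $F$ is a union of at most $N$ semiclosed polyhedra. The size of $N$ decides whether these structure theorems can lead to efficient algorithms. The construction in [2] visits every efficient face of every piece, and $N$ can be exponential already for one piece and two objectives [5].

Smoothed analysis asks whether such growth survives a small random perturbation. Answers are known at two extremes.

For a single piece and two objectives, Spielman and Teng [6] gave a polynomial bound when the constraint matrix receives Gaussian noise of standard deviation $\sigma$. The dependence on $\sigma$ was improved to $\sigma^{-2}$ in [7] and to $\sigma^{-3/2}$ in [8]. It is $\sigma^{-1/2}$ if one objective is chosen at random [9].

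For problems without continuous variables, polynomial bounds were found in [10] for two objectives and in [11, 12] for any fixed number. Brunsch and Röglin [13] obtained $O(p^{2(m-1)}\phi^{m-1})$ for quasiconcave densities bounded by $\phi$, which plays the role of $1/\sigma$. They also bounded higher moments.

We know of no polynomial bound for the general problem (P), and one does not follow by combining these results. Summing over the pieces costs a factor $2^p$. The pieces that reach the front are selected by the same noise that shapes them, and an arbitrarily small change of $b_z$ can make an empty piece nonempty. Moreover, different pieces cut one another into further parts.

The purpose of this paper is to prove such a bound and to find its exact exponent. Let $A_z,\bar b_z,\bar T_z,\bar c_z$ be nominal data, depending on $z$ in an arbitrary way. Let $\nu\ge\max\{n,d,p,2\}$ be a number such that, for all $z\in Z$:

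- **(A1)** all entries of $A_z,\bar b_z,\bar T_z,\bar c_z$ are at most $\nu$ in absolute value;
- **(A2)** $\|x\|_\infty\le\nu\max_i(A_zx)_i$ for all $x\in\mathbb R^d$.

Condition (A2) makes the pieces bounded. It holds if every variable has an upper and a lower bound among the constraints. The perturbed data are

$$b_z=\bar b_z+\beta+Bz,\qquad T_z=\bar T_z+\Gamma,\qquad c_z=\bar c_z+\Pi z. \tag{1}$$

Here the entries of $\omega=(\beta,B,\Gamma,\Pi)$ are independent Gaussian variables with mean $0$ and standard deviation $\sigma\in\,]0,1]$. The matrices $A_z$ are not perturbed. For a mixed-binary program, (1) perturbs all coefficients except the constraint matrix of the continuous variables. The perturbed polyhedra may overlap or leave gaps, which is why $z$ is kept as a variable.

Under (A1), (A2) and (1), we show that

$$\mathbb E N\le \nu^{\kappa}\,\sigma^{-3(m-1)/2-\delta}$$

for every $\delta>0$, with $\kappa$ depending only on $m$ and $\delta$. In particular, the number $k$ of pieces enters only through $\log k$. We also show that $3(m-1)/2$ is the best possible exponent. Thus the exponent $m-1$ of the purely binary case does not carry over to mixed problems. We make no attempt to optimize $\kappa$.

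The proof borrows several ideas. Separating bases by their slacks and multipliers comes from [9, 14]. Isolating a binary solution by perturbing objectives and constraints comes from [11, 15], and comparing Gaussian or other smooth measures under a shift is a device used in online optimization [16]. Our counting argument uses Minty's parametrization [17], in the manner of Dudley [18]. The main new step is Lemma 2.5. It uses one shift of the noise to make a basis nondegenerate and, at the same time, to penalize all competing pieces.

In Sect. 2 we bound all moments of $N$ and deduce an algorithm. In Sect. 3 we construct mixed-binary programs that attain the exponent.

## 2 Size of the Pareto Solution Set

**Theorem 2.1** *Let $m\ge2$, $r\ge1$ and $\delta>0$. There is $\kappa=\kappa(m,r,\delta)$ such that, under (A1), (A2) and (1),*

$$(\mathbb E N^r)^{1/r}\le\nu^{\kappa}\,\sigma^{-3(m-1)/2-\delta}.$$

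Until the end of the proof of Claim 2.1, $\kappa,\kappa_1,\kappa_2$ denote positive constants that depend only on $m$. The events used below are semialgebraic in $\omega$, and each event $\{N\le k\}$ is a countable union of semialgebraic sets. Hence all of them are measurable.

We need two known facts.

- **(F1)** On an affine space of dimension at most $m-1$, a family of $h$ affine functions takes at most $(2h+1)^{m-1}$ sign vectors [19, Chap. 1]. The points with a given sign vector form a relatively open polyhedron, called a *cell*.
- **(F2)** If $W\subset\{0,1\}^p$ and $|W|>(p+1)^j$, then $W$ projects onto $\{0,1\}^J$ for some set $J$ of $j$ coordinates [20].

### 2.1 Deterministic Estimates

Put $e=(1,\dots,1)\in\mathbb R^m$ and $H=\{t\in\mathbb R^m:t_m=0\}$. Write $s_z(x)=b_z-A_zx$ for the slack vector and $M_z=f_z(P_z)$ for the image of a piece. For $t\in H$, let

$$U_z(t)=\min\{u:\ A_zx\le b_z,\ f_z(x)\le t+ue\},\qquad U(t)=\min_{z\in Z}U_z(t), \tag{2}$$

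with $U_z=+\infty$ if $P_z=\emptyset$. If all pieces are empty, then $N=0$, so we disregard this case. The finite functions in (2) are $1$-Lipschitz for $\|\cdot\|_\infty$, and each $U_z$ is convex. Put $y(t)=t+U(t)e$. Every $y\in F$ equals $y(t)$ for $t=y-y_me$.

A *basis* of the piece $z$ is a pair $(I,K)$, with $I\subset\{1,\dots,n\}$ and $K\subset\{1,\dots,m\}$, that indexes $d+1$ linearly independent constraints of the linear program in (2). The rows of $A_z$ indexed by $I$ are then independent, and $d-|I|\le m-1$.

Making these constraints active determines $x(t)$ and $u(t)$ as affine functions of $t$. The basis also determines multipliers $\lambda\in\mathbb R^n$ and $w\in\mathbb R^m$, vanishing outside $I$ and $K$, such that

$$T_z^\top w+A_z^\top\lambda=0,\qquad e\cdot w=1. \tag{3}$$

The basis is *optimal at* $t$ iff $\lambda\ge0$, $w\ge0$ and $(x(t),u(t))$ is feasible. By (A2), the matrix $A_z$ has rank $d$, so a nonempty piece has an optimal basis at every $t$.

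A *certificate* for the piece $z$ is a tuple $(x,y,\lambda,w)$ that satisfies (3) and

$$x\in P_z,\quad f_z(x)\le y,\quad \lambda\ge0,\quad w\ge0,\quad \lambda\cdot s_z(x)=0,\quad w\cdot(y-f_z(x))=0 .$$

A basis optimal at $t$ gives a certificate with $y=t+U_z(t)e$.

**Lemma 2.1** *Any two certificates for the same piece satisfy*

$$0\le\lambda\cdot s_z(x')+\lambda'\cdot s_z(x)\le(w-w')\cdot(y'-y).$$

*Proof* By (3) and complementarity,

$$\lambda\cdot s_z(x')=\lambda\cdot A_z(x-x')=w\cdot(f_z(x')-f_z(x))\le w\cdot(y'-y).$$

Add the symmetric inequality. □

**Lemma 2.2** *Let $Q$ be a closed cube in $H$, or $H$ itself. Let $W$ be a set of nonempty pieces that contains every minimizer in the definition of $U(t)$, for all $t\in Q$. Let $\mathcal B$ be a set of bases of these pieces, and put $h=|\mathcal B|(n+m)+|\mathcal B|^2+2m$.*

*The points of $Q$ at which every piece of $W$ has an optimal basis in $\mathcal B$ are covered by at most $(2h+1)^{m-1}$ cells $\Lambda\subset Q$ with the following properties. The set $y(\Lambda)$ is a semiclosed polyhedron, either contained in $F$ or disjoint from $F$. The Pareto solutions with values in $y(\Lambda)$ form a union of at most $|W|$ semiclosed polyhedra.*

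*Proof* Apply (F1) to the following functions of $t$: the $n+m$ slacks of each basis in $\mathcal B$, the differences of the functions $u(t)$ of any two bases in $\mathcal B$, and the functions defining $Q$.

Let $\Lambda$ be a cell containing a point of the stated kind. The bases of $\mathcal B$ that are optimal at this point remain optimal on $\Lambda$. Hence each $U_z$, $z\in W$, is affine on $\Lambda$, and the set $W'$ of minimizers is constant on $\Lambda$. In particular, $y(\Lambda)$ is a relatively open polyhedron.

For $t\in\Lambda$, the pieces having a value $\le y(t)$ are exactly those in $W'$. Therefore $y(t)\in F$ iff $y(t)$ is a minimal point of $M_z+C$ for every $z\in W'$.

Suppose that some $y'\in y(\Lambda)$ is not minimal in the convex set $M_z+C$. Every other point of $y(\Lambda)$ is a proper convex combination of $y'$ and a third point of $y(\Lambda)$, so it is not minimal either. This proves the alternative. If $y(\Lambda)\subset F$, the corresponding Pareto solutions are the sets $\{z\}\times\big(P_z\cap f_z^{-1}(y(\Lambda))\big)$, $z\in W'$. □

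Taking $Q=H$, all nonempty pieces and all their bases, we obtain

$$N\le2^{\kappa\nu}\quad\text{for every }\omega. \tag{4}$$

Now put

$$\rho=\frac{\sigma}{10m\nu^8},\qquad R=30\nu^5 .$$

Call a pair $(z,I)$ *sharp* iff the piece $z$ has a certificate such that:

- $\|y\|_\infty\le R$;
- $\lambda_i\ge\rho$ for $i\in I$, and $s_z(x)_i\ge\rho$ for $i\notin I$;
- no other piece has a value $\le y+\rho e$.

**Lemma 2.3** *For every $\omega$, there are at most $(4R/\rho^2+1)^m$ sharp pairs.*

*Proof* Consider the certificates of two distinct sharp pairs $(z,I)$ and $(z',I')$. If $z\ne z'$, then $\|y-y'\|_\infty>\rho$, since otherwise $f_{z'}(x')\le y+\rho e$. If $z=z'$, an index in $I\triangle I'$ and Lemma 2.1 give $\rho^2\le2\|y-y'\|_\infty$. Thus the points $y$ are $\rho^2/2$-separated in $[-R,R]^m$. □

### 2.2 Probabilistic Estimates

Let $\Omega$ be the event that all entries of $\omega$ are at most $\sigma\nu$ in absolute value. Then

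$$\mathbb P(\Omega^c)\le8m\nu^2\exp(-\nu^2/2). \tag{5}$$

On $\Omega$, conditions (A1) and (A2) give

$$\|b_z\|_\infty\le2\nu^2,\qquad\|x\|_\infty\le2\nu^3,\qquad\|f_z(x)\|_\infty\le5\nu^5\qquad\forall x\in P_z. \tag{6}$$

Let $G$ be a positive integer, to be chosen at the end, and put $\varepsilon=\rho/G$. The constants in this subsection do not depend on $G$.

Cover $\{t\in H:\|t\|_\infty\le10\nu^5\}$ by a fixed grid of at most $(21\nu^5/\varepsilon)^{m-1}$ closed cubes $Q$ of side $\varepsilon$. On $\Omega$, every point of $F$ is $y(t)$ for some $t$ in one of these cubes. Let $t_Q$ be the lowest corner of $Q$, and define

$$W_Q=\{z\in Z:U_z(t_Q)\le U(t_Q)+2\varepsilon\}.$$

By the Lipschitz property, $W_Q$ contains all minimizers for all $t\in Q$. Moreover, $U_z\le U+4\varepsilon$ on $Q$ for each $z\in W_Q$.

**Lemma 2.4** *For each cube $Q$ and each $j\ge1$, we have $\mathbb P\big(|W_Q|>(p+1)^j\big)\le G^{-j}$.*

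*Proof* Let $\pi\in\mathbb R^p$ be the average of the rows of $\Pi$. Its entries are independent Gaussians of variance $\sigma^2/m$, and $\pi$ is independent of $\Pi-e\pi^\top$. Thus $U_z(t_Q)=V_z+\pi\cdot z$, where the family $(V_z)$ is independent of $\pi$.

Fix a set $J$ of $j$ coordinates, and condition on everything except $(\pi_l)_{l\in J}$. For $v\in\{0,1\}^J$, put

$$V(v)=\min\Big\{V_z+\sum_{l\notin J}\pi_lz_l:\ z\in Z,\ z_J=v\Big\}.$$

If $W_Q$ projects onto $\{0,1\}^J$, then all the numbers $V(v)+\pi_J\cdot v$ lie in $[U(t_Q),U(t_Q)+2\varepsilon]$. Comparing $v=0$ with the unit vectors confines each $\pi_l$, $l\in J$, to a fixed interval of length $4\varepsilon$. This has probability at most $(2\sqrt m\,\varepsilon/\sigma)^j$.

By (F2), the probability in question is at most $(2\sqrt m\,p\varepsilon/\sigma)^j\le G^{-j}$. □

A *candidate* consists of a piece $z$, a point $t$ in one of the cubes with $U_z(t)\le U(t)+4\varepsilon$, and a basis $(I,K)$ of $z$ that is optimal at $t$. Its *small slacks* are the indices $i\notin I$ with $s_z(x(t))_i<\varepsilon$. Its *small multipliers* are the indices $i\in I$ with $\lambda_i<\varepsilon$.

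**Lemma 2.5** *Let $j\ge1$. The probability that $\Omega$ holds and some candidate has at least $j$ small slacks, or at least $j$ small multipliers, is at most $\nu^{\kappa j}\sigma^{-2m}G^{m-1-j}$.*

*Proof* Fix $z$, $I$ and a set $J$ of $j$ indices, either disjoint from $I$ or contained in $I$. Let $\mathcal E$ be the event that $\Omega$ holds and there is a candidate, with this $z$ and this $I$, for which all indices in $J$ are small. We may assume $\mathcal E\neq\emptyset$.

*Step 1. A family of shifts.* Take $\gamma\in\{\rho,\rho+\varepsilon,\dots,\rho+(G-1)\varepsilon\}^J$, and put $\gamma_i=\rho$ for $i\notin J$. Write $\gamma=\mu+\xi$, where $\mu$ vanishes outside $I$ and $\xi$ vanishes on $I$. Let $\zeta\in\{-1,1\}^p$ have entries $\zeta_l=1-2z_l$. The Hamming distance from $z$ to $z'$ is

$$\chi(z')=\|z\|_1+\zeta\cdot z'.$$

Define a shift $\Delta(\gamma)$ of $\omega$ by

$$\Delta\beta=(1-\|z\|_1)\xi,\qquad\Delta B=-\xi\zeta^\top,\qquad\Delta\Gamma=-e(A_z^\top\mu)^\top,\qquad\Delta\Pi=9\rho\nu^6\,e\zeta^\top .$$

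It does not depend on $\omega$. Marking the shifted data by a star, we have, for every $z'\in Z$,

$$\begin{aligned}b^*_{z'}&=b_{z'}+(1-\chi(z'))\,\xi,\\ f^*_{z'}(x')&=f_{z'}(x')+\big(9\rho\nu^6(\chi(z')-\|z\|_1)-\mu\cdot A_zx'\big)e .\end{aligned} \tag{7}$$

The entries of $\gamma$ are below $2\rho$, so $\|A_z^\top\mu\|_\infty\le2\rho\nu^2$. The absolute values of the entries of $\Delta(\gamma)$ therefore sum to at most

$$\rho(4\nu^2+2m\nu^3+9m\nu^7)\le\sigma/\nu .$$

For $\omega\in\Omega$, it follows that the Gaussian density at $\omega+\Delta(\gamma)$ is at least $\exp(-2)$ times the density at $\omega$. Hence

$$\mathbb P(\mathcal E)\le8\,\mathbb P(\mathcal E+\Delta(\gamma)). \tag{8}$$

*Step 2. The pair $(z,I)$ is sharp on $\mathcal E+\Delta(\gamma)$.* Let $\omega\in\mathcal E$, and let $(x,y,\lambda,w)$ be the certificate of a corresponding candidate. By (6), $\|y\|_\infty\le27\nu^5$. Also,

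$$|\mu\cdot A_zx'|\le4\rho\nu^6$$

for every point $x'$ of every unshifted piece. Put

$$y^*=y-\big(9\rho\nu^6\|z\|_1+\mu\cdot A_zx\big)e .$$

Since $e\cdot w=1$, the tuple $(x,y^*,\lambda+\mu,w)$ is a certificate for the shifted piece $z$. Its slack vector is $s_z(x)+\xi$. Thus its multipliers on $I$ and its slacks outside $I$ are at least $\rho$, and $\|y^*\|_\infty\le R$.

Now let $z'\ne z$ and $x'\in P^*_{z'}$. Since $\chi(z')\ge1$, (7) gives $P^*_{z'}\subset P_{z'}$. By the definition of a candidate, some coordinate of $f_{z'}(x')-y$ is at least $-4\varepsilon$. By (7), the same coordinate of $f^*_{z'}(x')-y^*$ is at least

$$-4\varepsilon+9\rho\nu^6-8\rho\nu^6>\rho .$$

So $(z,I)$ is sharp for $\omega+\Delta(\gamma)$.

*Step 3. The shifted events overlap little.* Fix $\omega^*$, and suppose that $\omega^*\in\mathcal E+\Delta(\gamma)$.

If $J\cap I=\emptyset$, the point $x$ of Step 2 lies in the affine space $\{x:(A_zx)_I=(b^*_z)_I\}$. This space has dimension $d-|I|\le m-1$, and

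$$s_z^*(x)_i\in[\gamma_i,\gamma_i+\varepsilon[\qquad\forall i\in J .$$

If $J\subset I$, put $\lambda^*=\lambda+\mu$. The pair $(\lambda^*,w)$ lies in the affine space of those solutions of (3), for the shifted data, whose first component vanishes outside $I$. This space has dimension at most $m-1$, because the rows indexed by $I$ are independent. Here

$$\lambda^*_i\in[\gamma_i,\gamma_i+\varepsilon[\qquad\forall i\in J .$$

In both cases the affine space depends on $\omega^*$ but not on $\gamma$. Comparing the $j$ displayed coordinates with the $G$ grid values determines $\gamma$. By (F1), the point $\omega^*$ therefore belongs to at most $(2jG+1)^{m-1}$ of the $G^j$ events $\mathcal E+\Delta(\gamma)$.

Summing (8) over $\gamma$ and using Steps 2 and 3, we obtain

$$G^j\,\mathbb P(\mathcal E)\le8\,(2jG+1)^{m-1}\,\mathbb P\big((z,I)\text{ is sharp}\big).$$

Sum this over the at most $2n^j$ choices of $J$, and then over all $(z,I)$. By Lemma 2.3, the required probability is at most

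$$16\,n^j(2jG+1)^{m-1}G^{-j}(4R/\rho^2+1)^m\le\nu^{\kappa j}\sigma^{-2m}G^{m-1-j}. \qquad\square$$

*Proof of Theorem 2.1* Let $\mathcal A_j$ be the event that $\Omega$ holds, that $|W_Q|\le(p+1)^j$ for every cube $Q$, and that every candidate has fewer than $j$ small slacks and fewer than $j$ small multipliers. These events increase with $j$, and their union is $\Omega$. Lemmas 2.4 and 2.5 give

$$\mathbb P(\Omega\setminus\mathcal A_j)\le\nu^{\kappa_2j}\sigma^{-2m}G^{m-1-j}. \tag{9}$$

**Claim 2.1** *On $\mathcal A_j$, we have $N\le\nu^{\kappa_1j}\varepsilon^{-3(m-1)/2}$.*

Fix a cube $Q$ and write $W=W_Q$. A *profile* is a point $t\in Q$ together with a basis optimal at $t$ for each $z\in W$. All these bases give candidates. Let $w_z$ be their objective multipliers, and let $g$ be the vector of the first $m-1$ coordinates of $\sum_{z\in W}w_z$. Identifying $H$ with $\mathbb R^{m-1}$, associate with the profile the point

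$$\varphi=\frac{t-t_Q}{\varepsilon}-\frac{g}{|W|}\in[-1,1]^{m-1}.$$

Partition $[-1,1]^{m-1}$ into cubes of side at most $(\varepsilon/(m|W|))^{1/2}$. This divides the profiles into at most $(9m|W|/\varepsilon)^{(m-1)/2}$ classes.

Take two profiles in one class. The inequality $4a\cdot a'\le\|a+a'\|_2^2$ yields

$$\sum_{z\in W}(w_z-w_z')\cdot(t'-t)=(g-g')\cdot(t'-t)\le\frac{\varepsilon|W|}{4}\|\varphi-\varphi'\|_2^2<\varepsilon^2 .$$

Since $e\cdot(w_z-w_z')=0$, each summand is the right-hand side in Lemma 2.1, and so it is nonnegative. Hence, for every $z\in W$, the two bases $(I,K)$ and $(I',K')$ satisfy

$$\lambda\cdot s_z(x')+\lambda'\cdot s_z(x)<\varepsilon^2 .$$

An index in $I\setminus I'$ is therefore a small multiplier of the first basis or a small slack of the second. The symmetric statement holds for $I'\setminus I$. On $\mathcal A_j$, it follows that $|I\triangle I'|\le4j$. Consequently, the set $\mathcal B$ of all bases occurring in one class satisfies

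$$|\mathcal B|\le|W|\,2^m(n+1)^{4j}. \tag{10}$$

Apply Lemma 2.2 to each class. Every $t\in Q$ belongs to a profile, so the resulting cells cover $Q$. They give at most $\nu^{\kappa j}\varepsilon^{-(m-1)/2}$ semiclosed polyhedra, both for $F$ and for $S$. Multiplying by the number of cubes proves the claim.

It remains to choose $G$. Put

$$\delta'=\frac{\min\{\delta,1\}}{2m},\qquad j_0=\Big\lceil\frac{4m}{\delta'}\Big\rceil,\qquad G=\big\lceil\nu^{2(2r\kappa_1+\kappa_2+1)}\sigma^{-\delta'}\big\rceil .$$

For $j\ge j_0$ we have $G^{m-1-j}\le G^{-j/2}$ and $\sigma^{\delta'j/2}\le\sigma^{2m}$. Hence (9) gives $\mathbb P(\Omega\setminus\mathcal A_j)\le\nu^{-(2r\kappa_1+1)j}$. By Claim 2.1,

$$\begin{aligned}\mathbb E[N^r\mathbf 1_\Omega]&\le\varepsilon^{-3r(m-1)/2}\Big(\nu^{r\kappa_1j_0}+\sum_{j\ge j_0}\nu^{r\kappa_1(j+1)}\,\mathbb P(\Omega\setminus\mathcal A_j)\Big)\\&\le2\nu^{r\kappa_1j_0}\varepsilon^{-3r(m-1)/2}.\end{aligned} \tag{11}$$

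By (4) and (5), $\mathbb E[N^r\mathbf 1_{\Omega^c}]$ is bounded by a constant depending only on $m$ and $r$. Finally, $1/\varepsilon=G/\rho$ is at most $\sigma^{-1-\delta'}$ times a power of $\nu$ whose exponent depends only on $m$ and $r$. Since $3(m-1)\delta'/2\le\delta$, the theorem follows. □

The proof also gives an algorithm. By a *scalar problem* we mean the minimization of $U_z(t)$, for a given $t$, over those $z\in Z$ in which some coordinates are prescribed. For a mixed-binary program, this is a single-objective mixed-binary program.

**Theorem 2.2** *Assume (A1), (A2) and (1), with $\nu$ and $\sigma$ known. Count as one step each of the following: solving a scalar problem, solving a linear program, reading the data of one piece, and performing an arithmetic operation or comparison on real numbers. Then $S$ and $F$ can be computed, as unions of semiclosed polyhedra, in an expected number of steps at most $(\nu/\sigma)^{\kappa}$, where $\kappa$ depends only on $m$.*

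*Proof* Suppose that $\Omega$ holds, and treat each cube $Q$ separately. List $W_Q$ by fixing the coordinates of $z$ one at a time, discarding a branch when its scalar problem at $t_Q$ has value above $U(t_Q)+2\varepsilon$. This takes at most $2p|W_Q|+1$ scalar problems.

For $z\in W_Q$, compute $U_z$ on $Q$ by cutting planes. Keep a list of bases, starting with one that is optimal at $t_Q$. By weak duality, the maximum of their functions $u(t)$ is a minorant of $U_z$. Evaluate $U_z$ at the vertices of the subdivision of $Q$ defined by this minorant. If the two functions agree at all vertices, they agree on $Q$ by convexity. Otherwise, add a basis optimal at a vertex where they differ, and repeat.

Next, form the cells of $Q$ defined by all differences of the listed affine functions. As in Lemma 2.2, membership of $y(t)$ in $F$ is constant on each cell. It is decided at one point, by one linear program for each minimizing piece.

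Since $H$ has fixed dimension, the work is polynomial in $\nu$ and the number of listed bases. Each listed basis occurs in a profile. By (10) and the bound on the number of classes, the total work on $\mathcal A_j$ is at most $\nu^{\kappa j}\varepsilon^{-\kappa}$.

Outside $\Omega$, run the same procedure with all nonempty pieces and one sufficiently large cube. This takes at most $2^{\kappa\nu}$ steps. Choose $G$ and sum as in (11), with $r=\delta=1$ and with the present constant in place of $\kappa_1$. □

## 3 Sharpness of the Exponent

**Theorem 3.1** *Let $m\ge2$, let $\sigma$ be sufficiently small, and put $\ell=\log_2(1/\sigma)$. There is a mixed-binary linear program satisfying (A1) and (A2) with $\nu=4m\ell$ that has the following property. After the perturbation (1), with probability at least $1/2$, neither $S$ nor $F$ is a union of fewer than*

$$\sigma^{-3(m-1)/2}\,\ell^{-7(m-1)}$$

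*convex sets.*

The binary variables will place about $\sigma^{-(m-1)}$ small copies of one front side by side. Each copy will have about $\sigma^{-(m-1)/2}$ faces. The continuous part is a folding construction of the kind used in [5, 8, 21], adjusted to tolerate noise in the objectives.

*Proof* Put $a=\sigma\ell^3$ and $\tau=\sigma\ell^5$. Let $L$ and $q$ be the largest integers with

$$4^{L+2}\sigma\ell^3\le1,\qquad2^q\tau\le1 .$$

For small $\sigma$, both lie between $2$ and $\ell-1$. Put $\theta=(1-1/L)/2$.

The continuous variables are $x_{l,j}$, where $1\le l\le m-1$ and $0\le j\le L$. They are subject to $\pm x_{l,j}\le2$ and

$$\pm\theta x_{l,j-1}-x_{l,j}\le(\theta/2)^j\qquad(1\le j\le L). \tag{12}$$

Let $Z=\{0,1\}^{(m-1)q}$, and read $z\in Z$ as the binary digits of integers $k_1,\dots,k_{m-1}\in\{0,\dots,2^q-1\}$. The nominal objectives are

$$a\,x_{l,0}+\tau k_l\quad(1\le l\le m-1),\qquad a\sum_{l}\Big(\sum_{j\ge1}x_{l,j}-2x_{l,0}\Big)-\tau\sum_lk_l .$$

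Conditions (A1) and (A2) hold with $\nu=4m\ell$.

With probability at least $1/2$, all entries of $\omega$ are at most $\sigma\ell$ in absolute value. Assume this from now on. Each right-hand side then changes by at most $(p+1)\sigma\ell\le\vartheta$, where $\vartheta=4^{-L-2}$.

Fix $z$ and an array of signs $\eta=(\eta_{l,j})\in\{-1,1\}^{(m-1)\times L}$. From each pair of constraints in (12), select the one with sign $\eta_{l,j}$.

**Claim 3.1** *There is a point $x^\eta\in P_z$ whose active constraints are exactly the selected ones.*

We omit the index $l$ and first ignore the noise. Put $\xi_L=0$ and $\xi_{j-1}=\eta_j(\xi_j+2^{-j})$. By induction, $|\xi_j|\le2^{-j}-2^{-L}$ and $\eta_j\xi_{j-1}\ge2^{-L}$. At the point $x_j=\theta^j\xi_j$, the selected constraints are active. The opposite ones have slack

$$2\theta^j\eta_j\xi_{j-1}\ge2(\theta/2)^L\ge8\vartheta ,$$

and $|x_j|\le1$.

Now keep $x_0$ and solve the perturbed selected equations successively for $x_1,\dots,x_L$. Since $\theta<1/2$, each coordinate moves by at most $2\vartheta$, and each slack by at most $4\vartheta$. This proves the claim.

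Consider the equation $T_z^\top w+A_z^\top\lambda=0$, with $\lambda$ supported on the selected constraints. Replace $\lambda$ by $a\lambda$ and put $g=\Gamma^\top w/a$. The equation becomes

$$\lambda_{l,j}=w_m+g_{l,j}+\theta\eta_{l,j+1}\lambda_{l,j+1}\qquad(1\le j\le L), \tag{13}$$

$$w_l=2w_m-g_{l,0}-\theta\eta_{l,1}\lambda_{l,1}\qquad(1\le l\le m-1), \tag{14}$$

where the last term of (13) is absent for $j=L$.

**Claim 3.2** *The system (13), (14) has a solution with $w>0$. Every solution with $w\ge0$ and $w\ne0$ has all $\lambda_{l,j}>0$.*

Let $w\ge0$ and put $\gamma=\ell^{-2}\|w\|_1$, so that $\|g\|_\infty\le\gamma$. Equations (13) determine $\lambda$ linearly from $w$, and they give

$$|\lambda_{l,j}|\le\frac{w_m+\gamma}{1-\theta}.$$

Thus the right-hand side of (14) lies in $[w_m-2\gamma,\,3w_m+2\gamma]$. With $w_m=1$ and $\ell$ large, it maps $[1/2,4]^{m-1}$ continuously into itself. A fixed point gives the first assertion.

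For any solution with $w\ge0$ and $w\neq0$, we get $\|w\|_1\le3mw_m+2m\gamma$, and hence $\|w\|_1\le4mw_m$. So $w_m>0$ and $\gamma<w_m/L$. Since $1-2\theta=1/L$, equations (13) yield

$$\lambda_{l,j}\ge w_m-\gamma-\theta\,\frac{w_m+\gamma}{1-\theta}=\frac{w_m/L-\gamma}{1-\theta}>0 .$$

This proves the claim.

By Claims 3.1 and 3.2, the point $x^\eta$ minimizes $w\cdot f_z$ over $P_z$ for some $w>0$. Hence $f_z(x^\eta)$ is a minimal point of $M_z$.

If $\eta\ne\eta'$, the midpoint of $f_z(x^\eta)$ and $f_z(x^{\eta'})$ is not minimal in $M_z$. Otherwise, by separation, $(x^\eta+x^{\eta'})/2$ would minimize $w\cdot f_z$ for some nonzero $w\ge0$. The corresponding multipliers would be supported on constraints selected by both arrays. They would solve (13), (14) for $\eta$ with some $\lambda_{l,j}=0$, contrary to Claim 3.2.

It remains to compare different pieces. For small $\sigma$, every $x\in P_z$ satisfies

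$$\|f_z(x)-\bar c_z\|_\infty\le9ad+p\sigma\ell\le\tau/4 .$$

For $z\ne z'$, the vector $(\bar c_z-\bar c_{z'})/\tau$ is a nonzero integer vector whose coordinates sum to zero. So it has a coordinate at least $1$ and a coordinate at most $-1$. Hence no value of one piece dominates a value of another, and the sets $M_z$ are at positive distances from each other.

All the points $f_z(x^\eta)$ therefore belong to $F$, and no convex subset of $F$ contains two of them. Their number is

$$2^{(q+L)(m-1)}\ge\Big(\tfrac1{16}\,\sigma^{-3/2}\ell^{-13/2}\Big)^{m-1}\ge\sigma^{-3(m-1)/2}\ell^{-7(m-1)} .$$

A convex subset of $S$ has constant $z$, so its image is a convex subset of $F$. The same bound thus holds for $S$. □

In these programs $\nu$ is logarithmic in $1/\sigma$. Consequently, no estimate $\mathbb EN\le\nu^\kappa\sigma^{-\alpha}$ with $\alpha<3(m-1)/2$ and constant $\kappa$ holds under (A1), (A2) and (1), even for mixed-binary linear programs. By Theorem 2.1, such an estimate holds for every $\alpha>3(m-1)/2$.
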